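# Tight Sample Complexity of Change-Point Detection in Dependent Message Logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many messages are needed to divide a network log into episodes, the intervals over which its statistics do not change. For messages of $M$ types that are i.i.d. within episodes, Satpathi, Deb, Srikant and Yan showed that order $\epsilon^{-2}\log(k/\beta)+(M/\epsilon^2)^{1+c}$ messages suffice to locate $k$ change points with relative accuracy $\epsilon$ and confidence $1-\beta$. We show that the exact order in their setting is $\epsilon^{-1}\log(k/\beta)+M^{2/3}(\epsilon^{-1}\log(k/\beta))^{1/3}$. More generally, we determine the sample complexity when the log is generated by a hidden Markov chain and the inter-arrival times have only a finite variance. The upper and lower bounds agree up to absolute constants in every parameter, including the episode length, the jump size and the strength of the dependence. The relaxation time of the chain multiplies the sample complexity, while its mixing time contributes only an additive term that does not involve $M$. The upper bound is attained in nearly linear time.

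## I. Introduction

Faults in a data center are usually observed only through the error messages they trigger. Satpathi, Deb, Srikant and Yan [1] proposed to recover them by cutting the log into episodes and fitting a topic model in which each episode is a document. Their main theorem [1, Theorem 2] concerns the first step. It states that binary segmentation, driven by the empirical $\ell_1$ distance and the difference of mean inter-arrival times, places every change point within $\epsilon n$ of the truth with probability $1-\beta$ when

$$n=\Omega\left(\max\left\{\frac{\log((2k+1)/\beta)}{\epsilon^2},\ \frac{M^{1+c}}{\epsilon^{2(1+c)}}\right\}\right).\tag{1}$$

Here $c>0$ is arbitrary, and the hidden constant depends on the episode lengths and jump sizes. The data are i.i.d. within episodes, with sub-Gaussian inter-arrival times.

**Motivating Example:** Consider a link that repeatedly goes down and comes back. Each failure produces a burst of related messages, so consecutive entries of the log are strongly dependent. The alphabet is also large (the main data set of [1] has 39,330 types), and a short episode may contain far fewer messages than there are types. Its distribution then cannot be estimated, and a change has to be inferred from repeated message types. Bursts create repetitions too, even when nothing has changed.

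### A. Contributions

Let $\alpha n$ be the minimum episode length, $\delta$ the minimum jump in the metric of [1], and $\sigma^2$ a bound on the variance of the inter-arrival times. Let $T$ and $T_{\rm mix}$ bound the relaxation and mixing times of the hidden chain. Put $L_\alpha=\log\frac1{\alpha\beta}$, $L_k=\log\frac k\beta$ and

$$n^*=T\left[\frac{\sigma^2L_\alpha+\sqrt{ML_\alpha}}{\alpha\delta^2}+\frac{\sigma^2L_k}{\epsilon\delta^2}+\frac{\sqrt{ML_k}}{\sqrt{\alpha\epsilon}\,\delta^2}+\left(\frac{M^2L_k}{\alpha^2\epsilon\delta^4}\right)^{1/3}\right]+\frac{T_{\rm mix}L_k}{\epsilon}.\tag{2}$$

- *Tight sample complexity:* Order $n^*$ messages are sufficient (Theorem 1) and necessary (Theorem 2). In the setting of (1), $T=T_{\rm mix}=1$ and $\alpha,\delta,\sigma$ are fixed, so
$$n^*\asymp L_k/\epsilon+M^{2/3}(L_k/\epsilon)^{1/3}.$$
This improves both terms of (1).

- *The cost of dependence:* Subsampling the log until it is nearly independent multiplies the whole i.i.d. bound by $T_{\rm mix}\log(n/\beta)$. The correct multiplier is $T$, which can be much smaller. For a random walk on a bounded-degree expander with $2^d$ states, $T=O(1)$ and $T_{\rm mix}\asymp d$.

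- *The cost of searching:* Sliding an optimal two-sample test along the log and taking a union bound puts $L_\alpha$ in the $M^{2/3}$ term. The correct factor there is $L_k$. Thus (2) improves on that approach even for independent data.

- *Scalability:* The upper bound is attained by a new algorithm, SCD, in $O((n+M)\log M)$ operations. The bound in [1] is $O(nMk)$.

### B. Context and Related Work

**Change-point detection:** Wang, Zou and Yin [2] prove asymptotic results for multinomial data with a growing number of categories. Minimax theories are available for mean changes [3], [4] and for changes in Kolmogorov–Smirnov distance [5]. Banerjee, Lei and Mehrotra [6] treat Markov chains through univariate distribution functions. On a large alphabet, an $\ell_1$ jump of $\delta$ can have Kolmogorov–Smirnov size $O(\delta/M)$, so such results do not give (2). Luo et al. [7] obtain optimal localization for mixing vector data under a signal condition that is at least linear in the dimension. Like much of this literature, we use a coarse scan followed by local refinement.

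**Testing discrete distributions:** The closest results concern independent samples with known labels. The complexity of two-sample testing was found in [8], and at high confidence in [9]. Unequal sample sizes are treated in [10]. Gerber and Polyanskiy [11] and Gerber, Han and Polyanskiy [12] determine when a third sample can be assigned to one of two training samples. For $T=\sigma=1$, the last three terms in the bracket of (2) are their trade-off with training size $\alpha n$ and test size $\epsilon n$. We borrow the use of a learned score from [12], and the down-weighting of frequent symbols from Diakonikolas and Kane [13]. Our lower bound uses Paninski's perturbations [14] and the idea of hiding them behind heavy symbols [15].

**Dependent samples:** The tests in [16], [17] concern the transition matrix of an observed chain. Here the chain is hidden and its state space is arbitrary. Bernstein inequalities under a spectral gap are known for additive statistics [18]. Tests that are sublinear in $M$ compare several parts of the trajectory nonlinearly, and we handle them by a decoupling inequality (Lemma 8). It was suggested by the fact that the randomized communication cost of set disjointness does not depend on the size of the universe [19].

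To our knowledge, (2) has not been established before, even for independent messages.

## II. Problem Statement and Preliminaries

**Message log:** We observe $Y_i=(X_i,S_i)$ for $1\le i\le n$, where $X_i\in\{1,\dots,M\}$ is a message type and $S_i$ is an inter-arrival time. Each $Y_i$ is a fixed function of the state $Z_i$ of a Markov chain on a standard Borel space. The initial state $Z_0$ is arbitrary.

There are unknown indices $0=\tau_0<\tau_1<\dots<\tau_{k_0}<\tau_{k_0+1}=n$. Episode $j$ is $(\tau_j,\tau_{j+1}]$, and transitions into its positions use an unknown kernel $K_j$ with stationary law $\pi_j$. Under $\pi_j$, let $p^{(j)}$ be the law of the message type and $\mu_j$ the mean inter-arrival time. Writing $K_j^t$ for the $t$-step kernel, we assume the following.

- **(A1)** $0\le k_0\le k$, and every episode has length at least $\alpha n$.
- **(A2)** $\|p^{(j)}-p^{(j-1)}\|_1+|\mu_j-\mu_{j-1}|\ge\delta$ at every change point, and $\operatorname{Var}_{\pi_j}S\le\sigma^2$ in every episode.
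- **(A3)** $\|K_j^T\psi\|\le\frac12\|\psi\|$ for every mean-zero $\psi\in L^2(\pi_j)$.
- **(A4)** $\sup_z\mathrm{TV}(K_j^{T_{\rm mix}}(z,\cdot),\pi_j)\le\frac14$.

The model of [1] is the case $K_j(z,\cdot)=\pi_j$. Throughout, $M\ge2$, $1\le T\le T_{\rm mix}$ and $2\le k\le1/\alpha$ are integers. The other parameters are positive and satisfy
$$\alpha\le\tfrac18,\qquad \epsilon\le\tfrac\alpha2,\qquad \delta<\tfrac12,\qquad \sigma\ge1,\qquad \beta\le\tfrac1{100}.$$

**Definition 1** (after [1]). An output is *correct* if it consists of exactly $k_0$ points $\hat\tau_1<\dots<\hat\tau_{k_0}$ and $|\hat\tau_j-\tau_j|<\epsilon n$ for all $j$.

**Notations:** We write $\pi f$ for the mean of $f$ under $\pi$, and $[x]=\max(-1,\min(x,1))$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use the following crude form of the inequality in [18]. A short proof is in Appendix A.

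**Lemma 1.** *Let $Z_1,\dots,Z_N$ be a stationary chain with marginal law $\pi$, whose kernel has norm at most $1/2$ on the mean-zero functions of $L^2(\pi)$. If $|\varphi|\le1/10$, then*
$$\mathbb E\exp\sum_{i=1}^N(\varphi(Z_i)-\pi\varphi)\le\exp(11N\pi\varphi^2).$$

## III. Algorithm SCD

Algorithm SCD (score-based change-point detection) takes $\alpha,\delta,\epsilon,\sigma,T$ as inputs. It does not use $k$, $\beta$ or $T_{\rm mix}$.

It first keeps every $T$th entry of the log and renumbers these entries $1,\dots,\lfloor n/T\rfloor$. Positions refer to this thinned log everywhere except Appendix E. Set
$$h=\left\lfloor\frac{\alpha n}{300T}\right\rfloor,\qquad r=\left\lfloor\frac{\epsilon n}{300T}\right\rfloor,\qquad U=\max(M,h).$$
The blocks are $B_b=((b-1)h,bh]$, and $b_{\max}$ is the index of the block containing the last position.

### A. Testing an Interval

The *levels* are the powers of two $\nu$ with $1\le\nu\le U/h$. Let $a\le1/200$ and $\zeta$ be positive absolute constants, fixed in Appendix D. Define
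$$\eta_\nu=a\min\Big(1,\frac{\nu h\delta^2}M\Big),\quad \gamma_\nu=\frac{\eta_\nu h^2\delta^2}{400U},\quad \eta_0=\frac\delta{36\sigma^2},\quad\gamma_0=\frac{h\eta_0\delta}{80}.$$
Then $\gamma_\nu=\nu\gamma_1$ at every level. Put $\gamma=\min(\gamma_0,\gamma_1)$.

Let $I$ be a union of consecutive blocks. Number the blocks on each side of $I$ outward, starting from 1. On each side:

- block 10 is the *validation block*;
- block 30 is the *training block*;
- blocks $49\nu+1,\dots,50\nu$ form the *level-$\nu$ window*, with positions outside the log dropped.

Let $N_m,N'_m$ count type $m$ in the left and right training blocks. At level $\nu$, let $W_m$ be its total count in the two windows, and put $t_m=\eta_\nu/(1+W_m)$. Let $\hat\mu$ be a median of the inter-arrival times in the left training block, rounded to the nearest multiple of $\sigma$. The *scores* are
$$f_\nu(m,S)=[t_m(N_m-N'_m)],\qquad f_\pm(m,S)=\pm\tfrac1{10}[\eta_0(S-\hat\mu)].$$

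With $\sum_L$ and $\sum_R$ denoting sums over the left and right validation blocks, define
$$\widehat J(f)=\sum\nolimits_L(f-f^2)(Y_i)-\sum\nolimits_R(f+f^2)(Y_i),$$
$$\widehat Q_\nu=\Big(\sum\nolimits_L+\sum\nolimits_R\Big)\big[t_{X_i}(N_{X_i}+N'_{X_i})\big]^2.$$
The score $f_\nu$ *passes* if $\widehat J(f_\nu)\ge\gamma_\nu$, and $f_\pm$ passes if $\widehat J(f_\pm)\ge\gamma_0$. Level 1 is always *certified*. A level $\nu\ge2$ is certified if $\widehat Q_\nu\le\zeta\gamma_\nu$.

**Algorithm 1: TEST$(I)$**

1. If $f_\nu$ passes at every certified level, set $f=f_1$.
2. Otherwise, if $f_+$ or $f_-$ passes, let $f$ be such a score.
3. If $f$ has been set, *fire* and return $f$ and $\theta=\frac1{2h}(\sum_L+\sum_R)f(Y_i)$.

The higher levels serve to veto false alarms. Deep inside a long episode, a long window gives more accurate weights and hence a more reliable test. The certificate prevents unsuitable weights from vetoing a true change.

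### B. Change-point Detection

**Algorithm 2: SCD**

1. Run TEST$(B_b)$ for $52\le b\le b_{\max}-52$.
2. Call $b$ *leading* if the test fired at $b$ and at none of the preceding 102 blocks.
3. For each leading $b$, run TEST$(I)$ with $I=B_b\cup\dots\cup B_{b+51}=(s,s+52h]$.
4. If that test returns $(f,\theta)$, output $T\hat x$, where $\hat x$ maximizes $\sum_{s<i\le x}(f(Y_i)-\theta)$ over $x\in\{s,s+r,s+2r,\dots\}$ with $x\le s+52h$.

### C. Analysis of SCD

#### 1) Computational complexity of SCD

At a fixed level, the windows and blocks move from left to right, both in step 1 and in step 3. All counts can therefore be maintained in $O(n/T+M)$ operations. Given the counts, each test costs $O(h)$ per level. Each median and each maximization also costs $O(h)$. There are at most $1+\log_2M$ levels, so the total is $O((n/T+M)\log M)$.

#### 2) The sample complexity of SCD

**Theorem 1.** *There is an absolute constant $C_0$ such that, if $n\ge C_0n^*$, Algorithm 2 is correct with probability at least $1-\beta$ on every log satisfying (A1)–(A4).*

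**Remark 1.** The proof invokes the mixing time only $O(k)$ times. The scan, which involves order $1/\alpha$ tests, is controlled by the relaxation time alone. Lemmas 2 and 3 below are proved in Appendix D.

*Proof.* For large $C_0$ we have $2\le r\le h$. Put $\tau'_j=\lfloor\tau_j/T\rfloor$ and $b_j=\lceil\tau'_j/h\rceil$ for $0\le j\le k_0+1$. Then $b_{j+1}-b_j\ge300$. In the thinned log, episode $j$ is $(\tau'_j,\tau'_{j+1}]$. Every transition into it, except possibly the first, uses $K_j^T$.

By (A4) and submultiplicativity, $K_j^{lT_{\rm mix}}(z,\cdot)$ is within $2^{-l}$ of $\pi_j$ in total variation. Suppose that $r$ consecutive positions lie in episode $j$. To *restart* at the last of them means to replace its state by an independent draw from $\pi_j$ and continue the chain from there. This changes the joint law of the states outside these $r$ positions by at most
$$\chi=2^{-\lfloor(r-1)T/T_{\rm mix}\rfloor}$$
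in total variation. The costs of restarts on disjoint stretches add.

**Case 1: blocks far from a change point.**

**Lemma 2.** *Suppose that $I$ and the $50\nu$ blocks on each side form a stationary stretch of one episode. Except with probability $Ce^{-c\gamma_\nu}+Ce^{-c\gamma_0}$, level $\nu$ is certified and none of $f_\nu,f_+,f_-$ passes.*

This event depends only on that stretch, and it prevents the test from firing.

Restart once in each episode, at the end of block $b_j+1$. Consider $b$ with $D=\min_j|b-b_j|\ge52$, and let $\nu$ be the largest level with $52\nu\le D$. Lemma 2 applies to $B_b$ at this level. Either $\nu$ is the top level $\bar\nu$, or $\gamma_\nu\ge D\gamma_1/104$.

There are at most $C/\alpha$ blocks, and at most $2(k+1)$ for each value of $D$. Summing a geometric series, the probability that some block with $D\ge52$ fires is at most
$$C\alpha^{-1}(e^{-c\gamma_0}+e^{-c\gamma_{\bar\nu}})+Ck(e^{-c\gamma_1}+\chi).\tag{3}$$

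**Case 2: intervals containing a change point.** Fix $1\le j\le k_0$, and write $P=\pi_{j-1}$ and $P'=\pi_j$.

**Lemma 3.** *Suppose that the two validation blocks, the two training blocks, the family of left windows and the family of right windows are six independent pieces. Suppose that the validation block, the training block and the level-1 window are stationary stretches of episode $j-1$ on the left, and of episode $j$ on the right. Except with probability $Ce^{-c\gamma}$, the test fires and its output satisfies*
$$Pf-\theta\ge\tfrac13(Pf^2+\gamma/h),\qquad \theta-P'f\ge\tfrac13(P'f^2+\gamma/h).\tag{4}$$

Let $I$ be $B_{b_j}$ or one of the 52 intervals $B_b\cup\dots\cup B_{b+51}$ with $b_j-51\le b\le b_j$. Restart at the ends of blocks $51,31,11,1$ on the left of $I$ and of blocks $9,29,49$ on its right. At cost $7\chi$, the hypotheses of Lemma 3 hold and the entries in $I$ are independent of $(f,\theta)$.

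Now let $I$ be one of the long intervals, and condition on a pair satisfying (4). Let $x$ be the last grid point with $x\le\tau'_j$. If $x+2r\in I$, restart there as well. If $\hat x\notin[x,x+2r]$, then for some $l\ge1$ one of the following holds, with its range of summation inside $I$:
$$\sum_{x-lr<i\le x}(f(Y_i)-\theta)\le0,\qquad \sum_{x+2r<i\le x+(l+2)r}(f(Y_i)-\theta)\ge0.$$
The first range is stationary under $P$ and the second under $P'$. By (4) and Lemma 1 with $\varphi=\mp f/33$, each event has probability at most $e^{-lr\gamma/(99h)}$. If none occurs, then $|T\hat x-\tau_j|\le(2r+1)T<\epsilon n$.

Summing over $l$, the 53 intervals and $j$, the total failure probability in Case 2 is at most
$$Ck(e^{-cr\gamma/h}+\chi).\tag{5}$$

**Combining the cases.** Outside these failures, every $b_j$ with $1\le j\le k_0$ fires, and every block that fires is within 51 of such a $b_j$. Each change point therefore produces exactly one leading block, which lies in $[b_j-51,b_j]$. By Case 2 the output is correct.

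The definitions give
$$\min(\gamma_0,\gamma_{\bar\nu})\ge c\min\Big(\frac{h\delta^2}{\sigma^2},\frac{h^2\delta^4}M\Big),\qquad \frac{r\gamma}h\ge c\min\Big(\frac{r\delta^2}{\sigma^2},\frac{rh\delta^4}M,\frac{rh^2\delta^4}{M^2}\Big).$$
By (2), taking $C_0$ large makes the first quantity an arbitrarily large multiple of $L_\alpha$. It also makes the second quantity and $(r-1)T/T_{\rm mix}$ arbitrarily large multiples of $L_k$. Hence (3) and (5) sum to at most $\beta$. ∎

#### 3) A matching lower bound

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. If $n\ge1/\alpha$ and some algorithm, which may know all the parameters, is correct with probability at least $1-\beta$ on every log satisfying (A1)–(A4), then $n\ge c_0n^*$. When $T=T_{\rm mix}=1$, the conclusion holds even if correctness is required only for logs with independent entries that are identically distributed within episodes.*

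The proof is in Appendix E.

## IV. Conclusions and Future Work

Theorems 1 and 2 determine, up to absolute constants, how many messages are needed to recover the episodes of a log. They sharpen the guarantee of [1] and extend it to dependent messages and heavy-tailed inter-arrival times. The constants are conservative, and we have not evaluated SCD on operational data. A natural next question is how much can be saved when the same few events recur across many episodes.

# Supplementary Material

## Appendix A. Proof of Lemma 1 and Two Consequences

*Proof of Lemma 1.* Let $K$ be the kernel, $\bar\varphi=\varphi-\pi\varphi$ and $v=\pi\bar\varphi^2\le\pi\varphi^2$. Since $|2\bar\varphi|\le0.4$,
$$\pi e^{2\bar\varphi}\le1+4v,\qquad\|e^{2\bar\varphi}-1\|\le3\sqrt v,\qquad e^{2\bar\varphi}\le\tfrac32.$$
For $\psi\in L^2(\pi)$ write $K\psi=u+w$, where $u=\pi\psi$, $\pi w=0$ and $\|w\|^2\le\frac14\operatorname{Var}\psi$. Then
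$$\|e^{\bar\varphi}K\psi\|^2\le(1+4v)u^2+6|u|\sqrt v\|w\|+\tfrac32\|w\|^2\le(1+22v)u^2+2\|w\|^2\le e^{22v}\|\psi\|^2.$$
The expectation in the lemma equals $\pi((e^{\bar\varphi}K)^N1)$, which is at most $e^{11Nv}$. ∎

In Appendices A–D, the training and validation blocks are stationary, with laws $P$ on the left and $P'$ on the right, possibly equal. The corresponding message distributions are $p,p'$, and the mean inter-arrival times are $\mu,\mu'$. For a score $f$ put
$$A=h(Pf-P'f),\qquad V=h(Pf^2+P'f^2).$$
The next two lemmas need no independence between blocks.

**Lemma 4.** *Fix $f$ with $|f|\le1$ and $x>0$. Except with probability $8e^{-cx}$, both of the following hold.*

*(a) If $A\ge2(V+x)$, then $\widehat J(f)\ge x$.*

*(b) If $\widehat J(f)\ge x$, then $A>0$, and (4) holds with $x$ in place of $\gamma$.*

*Proof.* Apply Lemma 1 to $\pm f/440$ and $\pm f^2/440$ on each validation block. Except with probability $8e^{-x/17600}$, each of the four sums of $f$ or $f^2$ is within $(V+x)/40$ of its mean. Then $|\widehat J-(A-V)|\le(V+x)/10$, which gives (a). If $\widehat J\ge x$, then $A\ge0.9(V+x)$. Both $h(Pf-\theta)$ and $h(\theta-P'f)$ are then at least $A/2-(V+x)/40\ge(V+x)/3$. ∎

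**Lemma 5.** *Except with probability $e^{-ch}$, $\hat\mu$ is one of the at most six multiples of $\sigma$ within $2.5\sigma$ of $\mu$. For each such value, if $|\mu-\mu'|\ge\delta/2$, then one of $f_\pm$ has $A\ge2(V+\gamma_0)$.*

*Proof.* By Chebyshev's inequality, $P(|S-\mu|>2\sigma)\le1/4$. By Lemma 1, fewer than half of the left training entries lie in this set, except with probability $e^{-ch}$. This proves the first claim.

Suppose that $\mu'-\mu\ge\delta/2$; the other case is symmetric. Put $y=\eta_0(S-\hat\mu)$ and $\psi(y)=[y]-[y]^2/5$. The function $\psi$ is nondecreasing and satisfies $\psi(y)\ge y-y^2/2$. For $f_-$,
$$A-2V=\tfrac h{10}\big(P'\psi(y)+P\psi(-y)\big).$$
Let $\tilde y=y-\eta_0(\mu'-\mu-\delta/2)\le y$. Then $P'\tilde y-Py=\eta_0\delta/2$ and $P'\tilde y^2+Py^2\le18\eta_0^2\sigma^2$. Hence $A-2V\ge\frac h{10}(\eta_0\delta/2-9\eta_0^2\sigma^2)=2\gamma_0$. ∎

## Appendix B. Analysis of the Message Scores

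Fix a level $\nu$ and write $\eta=\eta_\nu$. No constant in this appendix depends on $a$ or $\zeta$. Put
$$\lambda_m=h(p_m+p'_m),\qquad d_m=h(p_m-p'_m),$$
so that $\sum_m\lambda_m=2h$. Types with $\lambda_m=0$ are ignored. We measure the quality of the weights by
$$R=\sum_{m\in\mathcal G}\lambda_m^2t_m^2+\sum_{m\notin\mathcal G}\lambda_m,\qquad R'=\sum_{m\in\mathcal G}\lambda_m^3t_m^2,\qquad\text{where }\ \mathcal G=\{m:\lambda_mt_m\le\tfrac1{100}\}.$$

**Lemma 6.** *There are absolute constants $c_1,C_1>0$ such that the following holds. Suppose that the two level-$\nu$ windows have full length, are independent, and are stationary under $P$ and $P'$. Then $\mathbb Ee^{c_1R}\le e^{C_1a\gamma_\nu}$. If $\nu\ge2$, the same bound holds with $R+R'$ in place of $R$.*

*Proof.* Let $\mathcal U=\{m:W_m<\nu\lambda_m/2\}$. For a set $\mathcal S$ of types, Lemma 1 with $\varphi=-\mathbf 1_{\mathcal S}/44$ gives
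$$\Pr(\mathcal S\subseteq\mathcal U)\le\exp\Big(-\nu\sum_{m\in\mathcal S}\lambda_m/176\Big).$$
Expanding the product over subsets, we obtain for all $x_m\ge0$
$$\mathbb E\prod_{m\in\mathcal U}(1+x_m)\le\prod_m(1+x_me^{-\nu\lambda_m/176}).\tag{6}$$

If $m\notin\mathcal U$, then $\lambda_mt_m\le\min(2\eta/\nu,\eta\lambda_m)$, and in particular $m\in\mathcal G$. These types contribute at most $4\eta^2\min(M,h/\nu)$ to $R$ and at most $8\eta^2h/\nu$ to $R'$.

Every type contributes at most $10^4\rho_m$ to $R+R'$, where
$$\rho_m=\lambda_m\min\big(1,\eta^2(\lambda_m+\lambda_m^2)\big).$$
For $m\notin\mathcal G$ this uses $\eta\lambda_m>1/100$. Apply (6) with $x_m=e^{\rho_m/352}-1\le\rho_me^{\lambda_m/352}$. This gives
$$\log\mathbb E\exp\sum_{m\in\mathcal U}\frac{\rho_m}{352}\le\eta^2\sum_m(\lambda_m^2+\lambda_m^3)e^{-\nu\lambda_m/352}\le C\eta^2\sum_m\min(1,\lambda_m/\nu),$$
which is at most $C\eta^2\min(M,h/\nu)$.

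Finally, $\eta^2\min(M,h/\nu)\le400a\gamma_\nu$, as one checks separately for $h\le M$ and for $h>M$ (where $\nu=1$). For $\nu\ge2$ the minimum equals $h/\nu$. ∎

**Lemma 7.** *Fix any window counts, and suppose that the four training and validation blocks are independent. There is an absolute constant $c_2>0$ such that:*

*(a) $\mathbb Ee^{\widehat Q_\nu/22}\le e^{177(R+R')}$ and $\mathbb Ee^{-\widehat Q_\nu/22}\le e^{-c_2R}$.*

*(b) If $\|p-p'\|_1\ge\delta/2$ and $R\le\gamma_\nu/1000$, then $f_\nu$ has $A\ge2(V+\gamma_\nu)$, except with probability $2e^{-\gamma_\nu/10}$.*

*Proof.* Let $z_m=N_m-N'_m-d_m$. By Lemma 1,
$$\mathbb E\exp\sum_m\vartheta_mz_m\le\exp\Big(11\sum_m\lambda_m\vartheta_m^2\Big)\qquad\text{if all }|\vartheta_m|\le\tfrac1{10}.\tag{7}$$
Put $\operatorname{hub}(x)=\min(x^2,|x|)$ and $H=\sum_{m\in\mathcal G}\lambda_m\operatorname{hub}(t_mz_m)$. We first show that
$$\mathbb Ee^H\le e^{176R}.\tag{8}$$

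Independently for $m\in\mathcal G$, let $\vartheta_m$ be $2t_m$ times a sum of $\lceil\lambda_m\rceil$ independent variables. Each variable is a uniform sign with probability $\lambda_m/\lceil\lambda_m\rceil$ and is zero otherwise. Then $|\vartheta_m|\le1/10$. The weighted AM–GM inequality and $\log\cosh2x\ge\operatorname{hub}(x)$ give, for every real $z$,
$$\mathbb E_\vartheta e^{\vartheta_mz}\ge\cosh(2t_mz)^{\lambda_m}\ge e^{\lambda_m\operatorname{hub}(t_mz)}.$$
By (7), $\mathbb Ee^H\le\prod_{m\in\mathcal G}\mathbb E_\vartheta e^{11\lambda_m\vartheta_m^2}$. If $\lambda_m\le1$, the factor equals $1+\lambda_m(e^{44\lambda_mt_m^2}-1)$. If $\lambda_m>1$, then $\vartheta_m$ is sub-Gaussian with variance proxy $8\lambda_mt_m^2$, so the factor is at most $(1-176\lambda_m^2t_m^2)^{-1/2}$. Both are at most $e^{176\lambda_m^2t_m^2}$, which proves (8).

Let $H^+$ be defined like $H$, with $N_m+N'_m-\lambda_m$ in place of $z_m$. The same proof gives (8) for $H^+$. We also use
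$$[y+x]^2\le2y^2+2\operatorname{hub}(x),\qquad\big|[y+x]-y-x\big|\le2\operatorname{hub}(x)\qquad(|y|\le\tfrac12).\tag{9}$$
For the second inequality, the left side vanishes if $|x|\le1/2$ and is always at most $|x|$.

*Part (a).* Given the training blocks, $\widehat Q_\nu$ has mean $Q=\sum_m\lambda_m[t_m(N_m+N'_m)]^2$. Lemma 1 gives
$$\mathbb Ee^{\widehat Q_\nu/22}\le\mathbb Ee^{3Q/44},\qquad\mathbb Ee^{-\widehat Q_\nu/22}\le\mathbb Ee^{-Q/44}\le(\mathbb Ee^{-Q})^{1/44}.$$
By (9), $Q\le R+2R'+2H^+$. The first claim now follows from (8).

For the second claim, put $w_m=\frac14\lambda_m[t_m\max(1,\lambda_m)]^2\le\lambda_m$. Counts are integers, so type $m$ contributes at least $w_m$ to $Q$ whenever $N_m+N'_m\ge\lambda_m/2$. Inequality (6) also holds for the training counts, with $\nu$ replaced by 1. Hence
$$\mathbb Ee^{-Q}\le\prod_m\big(e^{-w_m}+(1-e^{-w_m})e^{-\lambda_m/176}\big).$$
The logarithm of the $m$th factor is convex in $w_m$ and vanishes at 0. At $w_m=\lambda_m$ it is at most
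$$-(1-e^{-\lambda_m})(1-e^{-\lambda_m/176})\quad\text{and also at most}\quad\log2-\lambda_m/176,$$
and therefore at most $-c\min(\lambda_m,\lambda_m^2)$. By convexity the factor is at most $\exp(-cw_m\min(1,\lambda_m))$.

The quantity $w_m\min(1,\lambda_m)$ is at least $\lambda_m^2t_m^2/4$ on $\mathcal G$. Off $\mathcal G$ we have $\lambda_m>1$, and it is at least $10^{-4}\lambda_m/4$. Thus $\mathbb Ee^{-Q}\le e^{-cR}$.

*Part (b).* We have $\sum_{\mathcal G}|d_m|\ge h\delta/2-R\ge h\delta/4$ and $\sum_m1/t_m\le(M+2\nu h)/\eta\le3U/\eta$. By Cauchy–Schwarz,
$$G:=\sum_{m\in\mathcal G}t_md_m^2\ge\frac{\eta h^2\delta^2}{48U}\ge8\gamma_\nu.$$
Let $\Lambda=\sum_{\mathcal G}t_md_mz_m$. On $\mathcal G$, apply (9) with $y=t_md_m$ and $x=t_mz_m$, and use $|d_m|\le\lambda_m$. Off $\mathcal G$, use $|f_\nu|\le1$. This yields
$$A-2V=\sum_m\big(d_mf_\nu(m)-2\lambda_mf_\nu(m)^2\big)\ge0.96\,G+\Lambda-6H-3R.$$
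By (7), $\Pr(\Lambda<-G/4)\le e^{0.11G-G/4}$. By (8), $\Pr(H>G/24)\le e^{176R-G/24}$. Since $R\le G/8000$, both probabilities are at most $e^{-\gamma_\nu/10}$. Outside these events, $A-2V\ge G/4\ge2\gamma_\nu$. ∎

## Appendix C. Decoupling at the Relaxation Time

**Lemma 8.** *In the setting of Lemma 2, let*
$$F=\exp\Big(\sum\nolimits_L\kappa_{X_i}+\sum\nolimits_R\kappa'_{X_i}\Big),$$
*where $\kappa_m,\kappa'_m\in[-1,1]$ are functions of the counts of type $m$ in the training blocks and the level-$\nu$ windows. Let $\mathbb E_\otimes$ denote expectation when these four pieces and the two validation blocks are independent, with their original marginals. Then $|\mathbb EF-\mathbb E_\otimes F|\le5$.*

*Proof.* Replace the pieces by independent copies one at a time, in this order: left window, right window, left training block, right training block, left validation block. We show that each step changes the expectation by at most 1.

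Condition on the pieces already replaced, and let $N$ be the total length of the others, including the current one. The current piece lies at one end of them and is separated from the rest by at least $3N$ positions. Indeed, in the first two steps $N\le6\nu h$ and the gap is at least $19\nu h$. Afterwards $N\le4h$ and the gap is at least $18h$.

Let $x_m$ count type $m$ in the current piece, and let $y_m$ be the vector of its counts in the rest. Neither validation block has been conditioned on, so
$$F=\prod_m\phi_m(x_m,y_m),\qquad\phi_m(0,0)=1,\qquad0\le\phi_m(x,y)\le e^{x+|y|},$$
where $|y|$ is the sum of the coordinates of $y$.

Put $\psi_m(x,y)=\phi_m(x,y)-\phi_m(x,0)\phi_m(0,y)$. This vanishes if $x=0$ or $y=0$, and $|\psi_m(x,y)|\le e^{x+|y|}$. With an orthonormal sequence $\mathbf b_0,\mathbf b_1,\dots$, define
$$u_m(x)=\phi_m(x,0)\mathbf b_0+\mathbf 1\{x\ge1\}(2e)^x\mathbf b_x,\qquad v_m(y)=\phi_m(0,y)\mathbf b_0+\sum_{l\ge1}(2e)^{-l}\psi_m(l,y)\mathbf b_l.$$
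Then $\langle u_m(x),v_m(y)\rangle=\phi_m(x,y)$. Both vectors have norm exactly 1 at zero, which is why the alphabet size does not enter. Elsewhere, $\|u_m(x)\|^2\le e^{2x}+(2e)^{2x}$ and $\|v_m(y)\|^2\le\frac43e^{2|y|}$. In all cases $\|u_m(x)\|\le7^x$ and $\|v_m(y)\|\le7^{|y|}$.

Taking tensor products over $m$ gives $F=\langle u,v\rangle$, where $u$ depends only on the current piece, $v$ depends only on the rest, and $\sup\|u\|\sup\|v\|\le7^N$.

By the Markov property and (A3), corresponding coordinates satisfy
$$|\operatorname{Cov}(u^{(i)},v^{(i)})|\le2^{-3N}\|u^{(i)}\|_{L^2}\|v^{(i)}\|_{L^2}.$$
Summing over $i$ and applying Cauchy–Schwarz gives $|\mathbb E\langle u,v\rangle-\langle\mathbb Eu,\mathbb Ev\rangle|\le(7/8)^N\le1$. ∎

## Appendix D. Proof of Lemma 2 and Lemma 3

We may assume $c_1\le1$. Set $c_3=c_1/(22\cdot177)$ and $\zeta=c_2/100$. Then choose $a\le1/200$ so that
$$C_1a\le\min(c_3\zeta/2,\ c_1/2000).$$

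*Proof of Lemma 2.* Here $P=P'$, so every score has $A=0$. Apply Lemma 4(b) to the at most twelve time scores allowed by Lemma 5. Since $\gamma_0\le h$, neither $f_+$ nor $f_-$ passes, except with probability $Ce^{-c\gamma_0}$.

Under $\mathbb E_\otimes$ and given $f_\nu$, the statistic $\widehat J(f_\nu)$ has mean $-V$. As $|f\pm f^2|\le2|f|$, Lemma 1 gives $\mathbb E_\otimes e^{\widehat J(f_\nu)/44}\le1$. By Lemma 8 the true expectation is at most 6. So $f_\nu$ passes with probability at most $6e^{-\gamma_\nu/44}$.

It remains to certify a level $\nu\ge2$. Lemma 7(a), Jensen's inequality and Lemma 6 give
$$\mathbb E_\otimes e^{c_3\widehat Q_\nu}\le\mathbb E_\otimes e^{c_1(R+R')}\le e^{C_1a\gamma_\nu}.$$
By Lemma 8 and Markov's inequality, $\Pr(\widehat Q_\nu>\zeta\gamma_\nu)\le6e^{-c_3\zeta\gamma_\nu/2}$. ∎

*Proof of Lemma 3.* The scores are independent of the validation blocks, and a returned score has passed. Lemma 4(b), applied to $f_1,f_+,f_-$, shows that any returned pair satisfies (4), except with probability $Ce^{-c\gamma}$. It remains to show that the test fires.

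If $|\mu-\mu'|\ge\delta/2$, then by Lemmas 5 and 4(a) a time score passes, except with probability $Ce^{-c\gamma_0}$.

Otherwise $\|p-p'\|_1\ge\delta/2$ by (A2). We bound the probability that a level $\nu$ is certified while $f_\nu$ fails. Condition on its window counts.

- If $R\le\gamma_\nu/1000$, then $f_\nu$ fails with probability at most $Ce^{-c\gamma_\nu}$, by Lemmas 7(b) and 4(a).
- If $R>\gamma_\nu/1000$ and $\nu\ge2$, then by Lemma 7(a) the level is certified with probability at most $\exp(\zeta\gamma_\nu/22-c_2\gamma_\nu/1000)\le e^{-c\gamma_\nu}$.
- At level 1, the event $R>\gamma_1/1000$ itself has probability at most $e^{-c_1\gamma_1/2000}$, by Lemma 6.

Nothing was assumed about the law of the higher windows, so they may overlap other episodes. Since $\gamma_\nu=\nu\gamma_1$, a sum over levels shows that every certified level passes, except with probability $Ce^{-c\gamma_1}$. ∎

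## Appendix E. Proof of Theorem 2

It suffices to bound $n$ below by a constant times each term of (2). Put
$$\Delta=\lceil\alpha n\rceil\le2\alpha n,\qquad\ell=\lceil2\epsilon n\rceil\le\Delta,\qquad\omega=\min(1,2/T),\qquad M'=\lfloor M/2\rfloor.$$
We use $2M'$ message types, written $(m,s)$ with a label $m\le M'$ and a sign $s=\pm1$.

At each step, our chains *refresh* with probability $\omega$ by drawing an entry from the law of the current episode. Otherwise they repeat the previous entry. The initial state is fixed. Since $(1-\omega)^T\le e^{-2}$, (A3) and (A4) hold. For $T=1$ the entries are independent.

We reveal the refresh times and fresh draws, which can only help the algorithm. Given the episode laws, these data are independent across positions.

### 1) The terms with $L_\alpha$

Under the null hypothesis there is one episode. Its messages are uniform, and $S$ is independently uniform on $\{1,1+2\sigma\}$. Cut the log into $\lfloor n/\Delta\rfloor$ cells of length $\Delta$ and a remainder. Under the alternative, one of the $G=\lfloor n/\Delta\rfloor-2\ge1/(8\alpha)$ interior cells is chosen uniformly and becomes a separate episode. We consider two versions of its law.

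(i) The probability of $S=1+2\sigma$ becomes $\frac12+\frac\delta{2\sigma}$.

(ii) The message law becomes $(1+\delta\xi_ms)/(2M')$, with independent uniform signs $\xi_m$.

Both satisfy (A2). Under the null, the likelihood ratio of one cell has second moment at most $e^y$. In (i) that moment is $(1+\omega\delta^2/\sigma^2)^\Delta$, so we take $y=\omega\Delta\delta^2/\sigma^2$. In (ii), with $\xi'$ an independent copy of $\xi$, it is
$$\mathbb E\big(1+\omega\delta^2\langle\xi,\xi'\rangle/M'\big)^\Delta\le e^y,\qquad y=\frac{\omega^2\Delta^2\delta^4}{2M'}.$$

The cell ratios are independent with mean 1, so their average has second moment at most $1+e^y/G$. Apply Cauchy–Schwarz to the event that the output is nonempty:
$$(1-\beta)^2\le\beta(1+e^y/G).$$
Hence $y\ge\log\frac1{16\alpha\beta}\ge L_\alpha/2$. The two versions give $n\ge cT\sigma^2L_\alpha/(\alpha\delta^2)$ and $n\ge cT\sqrt{ML_\alpha}/(\alpha\delta^2)$.

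### 2) A reduction for the terms with $L_k$

Let $g=\max(1,\lfloor k/8\rfloor)$. Start the log with $g$ consecutive *units*, each with left, middle and right parts of lengths $\Delta,\ell,\Delta$. Each unit has a left law and a right law. A uniform bit decides whether its middle follows the left law (hypothesis 0) or the right law (hypothesis 1). All choices are independent across units.

The rest of the log is one further episode, with an independently chosen left law. Since $(3g+1)\Delta\le n$ and $2g\le k$, (A1) holds. To ensure (A2) between units, add 2 to the inter-arrival times of every second unit, counting the last episode as unit $g+1$.

A correct output determines all the bits. If $q$ is the Bayes error for one bit, independence gives $(1-q)^g\ge1-\beta$, so $q\le2\beta/g$. Put $L=\log\frac g{16\beta}$, and note that $L>1$ and $L\ge L_k/5$.

The Bretagnolle–Huber inequality [20, Chapter 2] says that two equally likely hypotheses at Kullback–Leibler divergence $D$ have Bayes error at least $e^{-D}/4$. Suppose that the divergence given the refresh times is at most $D$ with probability at least $1/2$. Then $q\ge e^{-D}/8$, and so
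$$D\ge L.\tag{10}$$
The same conclusion holds if the unconditional divergence is at most $D$.

### 3) Inter-arrival times and mixing

Take the null law above as the left law and version (i) as the right law. The divergence of hypothesis 1 from hypothesis 0 is at most $\omega\ell\delta^2/\sigma^2$. By (10), $\ell\ge2$, so $\ell\le4\epsilon n$. It follows that $n\ge cT\sigma^2L_k/(\epsilon\delta^2)$.

This covers the last term of (2) when $T_{\rm mix}<4$. Otherwise, let the two laws be point masses with different message types and $S=1$, and use the refresh probability $\omega'=2/T_{\rm mix}\le1/2$. Then (A4) holds, and (A3) holds because each stationary law is a point mass.

With probability at least $e^{-2\omega'\ell}$ the middle has no refresh, and the data then carry no information about the bit. Thus $q\ge\frac12e^{-2\omega'\ell}$, which gives $n\ge cT_{\rm mix}L_k/\epsilon$.

### 4) Messages

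Return to the refresh probability $\omega$, take $S=1$, and put $N=12\omega\Delta$. Draw $w$ from the Dirichlet distribution with $M'$ parameters equal to $N/M'$, and draw independent uniform signs $\xi_m$. The left and right laws are
$$p(m,s)=\frac{w_m}4+\frac1{4M'},\qquad p'(m,s)=\frac{w_m}4+\frac{1+2\delta\xi_ms}{4M'}.$$
They satisfy $\|p-p'\|_1=\delta$.

Equivalently, a fair coin colors each draw *heavy* or *light*. A heavy label is drawn from $w$, and a light label is uniform. The sign has mean $2\delta\xi_m$ for a light draw from the right law, and is uniform otherwise.

By Markov's inequality, with probability at least $1/2$ there are at most $N$ refreshes in the unit and at most $4\omega\ell$ in its middle. Condition on such refresh times, and write $(m_i,s_i)$ for the draws.

The labels, together with the signs outside the middle, have the same law under both hypotheses. Under hypothesis 0 the middle signs are uniform and independent of everything else. For a middle draw $i$, let $\mathcal F_i$ contain all labels, all signs outside the middle, and the earlier middle signs. A sign of mean $x$ has divergence at most $x^2$ from a uniform sign. By the chain rule, the divergence of hypothesis 1 from hypothesis 0 is therefore at most
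$$\sum_{i\text{ in the middle}}\mathbb Ex_i^2,\qquad x_i=\mathbb E[s_i\mid\mathcal F_i],\tag{11}$$
with all expectations under hypothesis 1.

Let $\hat\xi_i$ be the mean of $\xi_{m_i}$ given $\mathcal F_i$ and all colors. Let $l_i$ count the other light draws with label $m_i$. Then
$$x_i=2\delta\,\mathbb E\big[\mathbf 1\{i\text{ light}\}\hat\xi_i\mid\mathcal F_i\big].\tag{12}$$

*First bound.* Given the labels and colors, $\mathcal F_i$ contains at most $l_i$ noisy copies of $\xi_{m_i}$, independent given $\xi_{m_i}$ and each with bias $2\delta$. Their mutual information with $\xi_{m_i}$ is at most $4\delta^2l_i$. By Pinsker's inequality, the conditional mean of $\hat\xi_i^2$ is at most $8\delta^2l_i$. Since $\mathbb El_i\le N/M'$, (12) gives
$$\mathbb Ex_i^2\le32\delta^4N/M'.\tag{13}$$

*Second bound, for $N\le M'$.* By Bayes' rule,
$$|\hat\xi_i|\le\tanh(l_i\operatorname{artanh}2\delta)\le2\delta l_i.$$
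Let $j\ne i$ have the same label as $i$. Condition on $\mathcal F_i$, on $\xi$, and on the colors of all draws other than $i$ and $j$. Suppose that $H$ of those draws are heavy, and that $H'$ of the heavy ones have label $m_i$.

Coloring both $i$ and $j$ heavy contributes the likelihood factor
$$\frac{N/M'+H'}{N+H}\cdot\frac{N/M'+H'+1}{N+H+1}\ge\frac1{4M'N}.$$
Coloring both light contributes at most $2/M'^2$, where the factor 2 allows for the sign of $j$. The two colorings have equal prior probability, so
$$\Pr(i,j\text{ both light}\mid\mathcal F_i)\le8N/M'.$$
If $n_i$ counts all other draws with label $m_i$, (12) now gives $|x_i|\le32\delta^2n_iN/M'$.

Given $w$, the labels are i.i.d. with law $v_m=(w_m+1/M')/2$. By convexity and the Dirichlet moment formulas,
$$\mathbb E\sum_mv_m^2\le\mathbb E\sum_mw_m^2\le\frac2N,\qquad\mathbb E\sum_mv_m^3\le\mathbb E\sum_mw_m^3\le\frac6{N^2}.$$
Thus $\mathbb En_i^2=\mathbb En_i+\mathbb En_i(n_i-1)\le8$, and
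$$\mathbb Ex_i^2\le C\delta^4(N/M')^2.\tag{14}$$
For $N>M'$, (14) follows from (13).

Combining (10), (11), (13) and (14), we obtain
$$C\omega\ell\delta^4\min\big(N/M',(N/M')^2\big)\ge L_k.$$
Finally, $\omega\ell\le8\epsilon n/T$, $N\le48\alpha n/T$ and $M'\ge M/3$. Therefore
$$n\ge cT\frac{\sqrt{ML_k}}{\sqrt{\alpha\epsilon}\,\delta^2}\qquad\text{and}\qquad n\ge cT\left(\frac{M^2L_k}{\alpha^2\epsilon\delta^4}\right)^{1/3}.$$
These are the two remaining terms of (2). ∎
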